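# Sharp Sample-Size Thresholds for Robust Data-Driven Vehicle Routing on a Solvable Family of Instances

Claude

*Autonomous unpublished manuscript*

Zhang, Zhang, Lim, and Sim protect a routing model against overfitting by evaluating its *service fulfillment risk index* (SRI) over a Wasserstein ball. We ask how much data this saves, and how much more another decision criterion could save. We answer both questions on a family of instances with independent travel times and a return deadline, where one reliable plan competes with many plans of equal cost and mean duration but higher variance.

Suppose there are $2n$ customers and $L\to\infty$ random arcs per route. For service levels up to $1/2$ and radii below an explicit feasibility limit, the model switches from almost no reliable routes to only reliable routes at $(L\ln n)/K$ samples, where $K$ is an explicit function of the radius. Among all criteria that are monotone in a route's empirical delay distribution, even those chosen after seeing the data, the best threshold is $(L\ln n)/D$ for an explicit $D\le\ln 2$. In one example, tuning the radius divides the threshold by 5.6, and no such criterion saves a further 1%. A rule that exploits independence and known arc means needs only $O(\ln n)$ samples. The lower bounds follow from a theorem identifying which distributions of bounded likelihood ratio an overfitted route can imitate.

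*Key words:* vehicle routing, distributionally robust optimization, overfitting, sharp thresholds

## 1. Introduction

A planner who compares many routes on a few days of data will find some that look punctual by accident. Zhang et al. (2021) address this difficulty in the vehicle routing problem with time windows (VRPTW) by minimizing the worst-case SRI over a Wasserstein ball. Their closed form reduces the index to a function of a route's sampled delays and its number of arcs. In their experiments, out-of-sample performance tends to improve and then deteriorate as the radius grows, and the choice of criterion matters greatly.

These findings invite a search for better radii and better criteria. To know what such a search can achieve, one needs a lower bound that covers all candidates. The bound must also have the right constant, because changing the radius may affect only the constant.

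The obstacle is that routes overlap. A network with $n^2$ arcs carries about $n^{L+1}$ routes of $L$ arcs, so their sampling errors are strongly dependent. We show that, for independent and identically distributed arcs, the routes nevertheless overfit as much as independent routes would, to first order. This remains true when they must jointly serve every customer exactly once.

### Related literature

Jaillet et al. (2016) and Zhang et al. (2019) develop riskiness indices for routing. Zhang et al. (2021) add service levels and Wasserstein ambiguity, and Zhang et al. (2024) generalize the index and improve the exact algorithms.

For discrete stochastic programs, Kleywegt et al. (2002) obtain sufficient sample sizes by combining large deviations with a union bound. Our upper bounds use their method. Mohajerin Esfahani and Kuhn (2018) and Gao (2023) give finite-sample guarantees for Wasserstein models. Feldman (2016) proves order-of-magnitude lower bounds for empirical optimization with specially designed losses. Lam (2021) shows that robustification cannot asymptotically improve the risk profile of the optimality gap in smooth problems of fixed dimension. Duchi and Namkoong (2019) give examples in which it does help. Here the dimension grows with the sample, and we compute the benefit exactly.

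In random combinatorial optimization, Cheng et al. (2022) find tight asymptotics when each edge has one weight. Frieze et al. (2019) treat a fixed number of costs, up to constant factors. Our arcs carry a growing number of weights, one per sample.

The closest question arises in projection pursuit. Bickel et al. (2018) and Montanari and Zhou (2022) ask which empirical distributions can be obtained by projecting Gaussian data. Montanari and Zhou give inner and outer bounds involving the Kullback–Leibler divergence, which do not match in general. Theorem 1 gives matching bounds for the analogous question about routes. Its proof uses the theorem on spread measures of Frankston et al. (2021); see also Park and Pham (2024).

### Contributions

All results concern the instances and asymptotic regime of Section 2.

1. **An exact description of overfitting:** Suppose a target distribution has bounded likelihood ratio and divergence $H$ from the true distribution of a route's duration. Routes can imitate $N$ samples from the target when $NH$ is below $L\ln n$, and cannot when it is above.

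2. **The value of the radius:** For service levels up to $1/2$, we find the sample-size threshold of the SRI model at every radius below its feasibility limit. The gain over sample average approximation can be arbitrarily large.

3. **A limit for all monotone criteria:** We find the best threshold attainable by any monotone function of the empirical delay distribution. A tuned SRI comes arbitrarily close to it when the reliable arcs have small variance. All these criteria need order $L$ times as many samples as a simple arc-level rule.

### Overview

Section 2 defines the instances, and Section 3 states the imitation theorem. Sections 4 and 5 apply it to the Wasserstein radius and to general criteria. Section 6 concludes. The longer proofs appear in the electronic companion.

### Notation

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. We write $y^+=\max\{y,0\}$ and $\mathrm{KL}(\nu\|P)=\mathbb E_\nu[\ln(d\nu/dP)]$. The distribution of $N$ independent draws from $\nu$ is $\nu^N$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

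## 2. Formulation of the Instances

### The robust model

The model of Zhang et al. (2021) minimizes the sum of the SRIs at nodes with deadlines, subject to fleet, capacity, and budget constraints. Each vehicle's return to the depot counts as a node.

Suppose a node is reached through $j$ arcs and has sampled delays $\xi_1,\dots,\xi_N$. Take service level $\gamma\in[0,1)$ and a Wasserstein ball of radius $\theta$ in the $\ell_p$ norm. After a change of variable, their Theorem 2 states that the node's index is

$$
\min\Big\{\alpha\ge0 \;\Big|\; \theta j^{(p-1)/p}+\frac1N\sum_{\omega=1}^N(\xi_\omega+\alpha)^+\le(1-\gamma)\alpha\Big\},\tag{1}
$$

where $\min\emptyset=+\infty$. The case $\theta=0$ is sample average approximation.

### Network

There are $m$ vehicles of capacity $2(L+1)$ and $n=m(L+1)$ *sites*. Site $i$ consists of two customers, $i^-$ and $i^+$, with unit demand. The budget is $n+m$. The two arcs inside each site cost 0, and the following arcs cost 1:

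- arcs to and from the depot;
- *ordinary links* $(i^+,j^-)$, for all $i\ne j$;
- *reliable links* $(i^-,(i+1)^+)$, for $i$ not divisible by $L+1$.

All remaining arcs cost 2.

Every plan fills all vehicles and uses $2n+m$ arcs, at most $n$ of which are free. It therefore meets the budget exactly when it serves the two customers of each site consecutively and avoids arcs of cost 2. The direction in which a vehicle crosses its first site then determines the type of all its links.

Thus there are two kinds of route. An *ordinary route* visits any $L+1$ sites in any order. A *reliable route* visits one of the $m$ blocks $\{1,\dots,L+1\},\{L+2,\dots,2L+2\},\dots$ in increasing order. Both have $L$ links and $2L+3$ arcs. The feasible plans are the partitions of the sites into such routes. The *reliable plan* consists of the $m$ reliable routes.

### Travel times

Fix $\sigma\in(0,1)$ and $\tau>0$. Travel times are independent across arcs and across the $N$ samples.

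- An ordinary link takes time 2, 3, or 4 with probabilities $1/4,\ 1/2,\ 1/4$.
- A reliable link takes these times with probabilities $\sigma^2/4,\ 1-\sigma^2/2,\ \sigma^2/4$.
- Every other arc takes time 3.

The triangle inequality holds in every sample. Every route has mean duration $\mu=3(2L+3)$. The only time window is the return deadline $\mu+\tau\sqrt{L/2}$.

We standardize a duration by subtracting $\mu$ and dividing by $\sqrt{L/2}$. Its distribution is $P_L$ on an ordinary route and $Q_L$ on a reliable route. These converge to the distributions of $Z$ and $\sigma Z$, so the lateness probabilities tend to $1-\Phi(\tau)$ and $1-\Phi(\tau/\sigma)$. A reliable link behaves like an ordinary link whose time is replaced by its mean with probability $1-\sigma^2$. By Jensen's inequality, the reliable plan minimizes the true SRI.

The *sample vector* $\boldsymbol y\in\mathbb R^N$ of a route lists its standardized durations. Throughout, we consider sequences of instances with

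$$
L\to\infty,\qquad \frac{N}{L\ln n}\to a\in(0,\infty).\tag{2}
$$

The fleet size $m\ge1$ may vary arbitrarily.

## 3. What an Overfitted Route Can Imitate

**Theorem 1** *Assume (2). Let $\nu_L$ be distributions with $\nu_L\le C P_L$ for a constant $C$, and put $H_L=\mathrm{KL}(\nu_L\|P_L)$.*

*(i) Suppose $a\limsup H_L<1$. Fix $\eta>0$, and let $A_1,\dots,A_m\subseteq\mathbb R^N$ be deterministic sets with $\nu_L^N(A_k)\ge\eta$. Then w.h.p. the sites can be partitioned into $m$ ordinary routes, the $k$th of which has its sample vector in $A_k$. The convergence is uniform over the sets.*

*(ii) Suppose $a\liminf H_L>1$. Then there are sets $A$ with $\nu_L^N(A)\to1$ that w.h.p. contain the sample vector of no ordinary route.*

*Proof:* Given in EC.1.1 and EC.1.2.

Think of $A_k$ as the acceptance region of a test. If a route with distribution $\nu_L$ has a fixed positive chance of passing, part (i) supplies an ordinary route that passes. The test need not be continuous, monotone, or symmetric in the samples. The same proof applies whenever ordinary links have a fixed distribution with finite support and rational probabilities.

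The proof starts from ideal link data that produce route durations with distribution $\nu_L$. Some links may have data too rare to occur in the network. We repair them by exchanging observations within small groups of links, which preserves the route's duration in every sample. The repaired data are dispersed enough to be found among the actual links.

## 4. Effect of the Wasserstein Radius

We hold the *scaled radius* $\vartheta=\theta(2L+3)^{(p-1)/p}/\sqrt{L/2}$ fixed. Define

$$
h(\beta)=\mathbb E[(\sigma Z-\beta)^+],\qquad
K(\beta)=\max_{t\ge0}\Big\{-t\,h(\beta)-\ln\mathbb E\big[e^{-t(Z-\beta)^+}\big]\Big\}.\tag{3}
$$

We have $K(\beta)>0$ because $h(\beta)<\mathbb E[(Z-\beta)^+]$.

The function $(1-\gamma)(\tau-\beta)-h(\beta)$ has derivative $\gamma-\Phi(\beta/\sigma)$. On the interval $(\sigma\Phi^{-1}(\gamma),\tau)$, it therefore decreases from

$$
\vartheta_{\max}=(1-\gamma)\tau-\sigma\phi(\Phi^{-1}(\gamma))
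$$

to a negative value. Here $\Phi^{-1}(0)=-\infty$ and $\phi(-\infty)=0$. For $0\le\vartheta<\vartheta_{\max}$, the interval contains a unique solution $\beta^*$ of

$$
(1-\gamma)(\tau-\beta^*)-h(\beta^*)=\vartheta.\tag{4}
$$

For $\vartheta>\vartheta_{\max}$, even the limiting distribution of a reliable route has infinite index.

**Theorem 2** *Assume (2), $0\le\gamma\le1/2$, and $0\le\vartheta<\vartheta_{\max}$.*

*(i) If $aK(\beta^*)>1$, then w.h.p. the reliable plan is the unique optimum of the robust model.*

*(ii) If $aK(\beta^*)<1$, then the largest fraction of reliable routes in an optimal plan tends to zero in probability.*

*Proof:* Given in EC.1.3.

The theorem explains how the radius helps. At radius zero and with a generous deadline, routes are compared far out in the tail. Few observations fall there, so many ordinary routes look flawless. A larger radius moves the comparison point $\beta^*$ toward the bulk of the data. If it moves too far, the model compares little more than sample means, and the true means are equal.

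## 5. Limits of Other Decision Criteria

**Definition 1** *A* monotone criterion *is a function $\mathbb R^N\to(-\infty,+\infty]$ that is invariant under permutations and nondecreasing in each coordinate. The* score *of a plan is the sum of the criterion over the sample vectors of its routes.*

Examples include the empirical lateness probability, expected lateness, conditional value-at-risk, and the index (1) for every $\theta$, $p$, and $\gamma$.

Let $w(y)=\sigma^{-1}\exp(-(\sigma^{-2}-1)y^2/2)$ be the likelihood ratio of $\sigma Z$ to $Z$. The function $w(y)\Phi(y)-\Phi(y/\sigma)$ is positive at zero, has derivative $w'(y)\Phi(y)<0$ for $y>0$, and tends to $-1$. Call its unique positive root $c$, and put

$$
D=\mathbb E\big[\ln w(\max\{\sigma Z,c\})\big].\tag{5}
$$

By the choice of $c$, the function $w(\max\{y,c\})\phi(y)$ is a probability density, and $D$ is its divergence from $\phi$. This clipped likelihood ratio resembles those in Huber's (1965) robust tests. Since $w(c)=\Phi(c/\sigma)/\Phi(c)\le2$, we have $0<D\le\ln2$.

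**Theorem 3** *Assume (2).*

*(i) If $aD<1$, then w.h.p. some feasible plan with $\lceil m/2\rceil$ ordinary routes scores no more than the reliable plan under all monotone criteria simultaneously. Under (1), for all $\theta\ge0$, $p\ge1$, and $\gamma\in[0,1)$, it scores strictly less unless the reliable plan's score is infinite.*

*(ii) If $aD>1$, then w.h.p. the reliable plan uniquely minimizes the score under the monotone criterion $\sum_\omega\max\{y_\omega,c\}^2$.*

*Proof:* Given in EC.1.4.

Because part (i) is simultaneous, it covers a radius or criterion selected by cross-validation, or by an oracle that knows the true distribution. Its threshold is always at least $L\log_2 n$.

**Corollary 1** *Fix $\gamma\in[0,1/2]$.*

*(i) For fixed $\sigma$, the ratio of the threshold at radius zero to the threshold at a suitable radius tends to infinity as $\tau\to\infty$.*

*(ii) For fixed $\tau,\varepsilon>0$ and all sufficiently small $\sigma$, some radius has a threshold at most $1+\varepsilon$ times that of the best monotone criterion.*

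*Proof:* Any $\beta>0$ with $(1-\gamma)(\tau-\beta)\ge h(\beta)$ solves (4) for an admissible radius.

For (i), the value $\beta^*=1$ is thus available for all large $\tau$. At radius zero, $\beta^*\to\infty$ and $K(\beta^*)\le-\ln\Phi(\beta^*)\to0$.

For (ii), fix $\beta\in(0,\tau)$ with $-\ln\Phi(\beta)>(\ln2)/(1+\varepsilon)$. As $\sigma\to0$ we have $h(\beta)\to0$, so $\beta$ is available and $K(\beta)\to-\ln\Phi(\beta)$. Now use $D\le\ln2$. □

**Example 1** Take $\sigma=1/2$, $\tau=2$, and the service level $\gamma=0.1$ used by Zhang et al. (2021). In the limit, ordinary routes are late with probability 2.3% and reliable routes with probability 0.003%. Table 1 evaluates (3)–(5) numerically, using

$$
\mathbb E[e^{-t(Z-\beta)^+}]=\Phi(\beta)+e^{t\beta+t^2/2}\big(1-\Phi(\beta+t)\big).
$$

**Table 1** Sample-size thresholds in units of $L\ln n$

| Criterion | Scaled radius | $\beta^*$ | Threshold |
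|---|---|---|---|
| SRI | 0 | 2.00 | 45.2 |
| SRI | 0.674 | 1.25 | 11.8 |
| SRI | 1.192 | 0.65 | 8.06 |
| SRI | 1.601 | 0 | 13.5 |
| SRI | 1.708 | −0.50 | 42.0 |
| Best monotone criterion | | | 8.02 |

The value $t=3.2$ in (3) gives $K(0.65)>0.1240$, while $c\approx0.5742$ and $D\approx0.1247$. Tuning the radius thus divides the threshold by about 5.6 and leaves less than 1% for any monotone criterion to gain.

The data do contain more information than route durations reveal.

**Proposition 1** *Weight each link by the sample mean of $(z-3)^2$, where $z$ is its travel time. If $n\to\infty$ and $N\ge17(1-\sigma^2)^{-2}\ln n$, then w.h.p. the reliable plan is the unique feasible plan of minimum weight.*

*Proof:* Each weight averages Bernoulli variables with mean $1/2$ or $\sigma^2/2$. By Hoeffding's inequality, it reaches the midpoint of these values with probability at most $\exp(-N(1-\sigma^2)^2/8)\le n^{-17/8}$. There are at most $n^2$ links, and every feasible plan uses $mL$ of them. □

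This rule minimizes estimated variance, relying on independence and known means. The closed form (1) retains only route totals and cannot use that information.

## 6. Conclusion and Future Research

On these instances, a Wasserstein radius can save an arbitrarily large factor in data and can come close to the best monotone criterion. Reducing the order $L\ln n$ requires leaving that class of criteria, for example by estimating distributions arc by arc.

The thresholds are asymptotic, and their constants belong to this family. The proof of Theorem 1 uses the fact that duration is symmetric in a route's links, which fails when vehicles wait for windows to open. Thresholds with waiting remain open. So does the question of whether efficient heuristics overfit as much as exact optimization.

# Electronic Companion

## EC.1. Proofs

### EC.1.1. A dispersed distribution of link data

Assume the hypotheses of Theorem 1(i), and put $\lambda=\ln n$. Fix $\varepsilon\in(0,1)$ such that $NH_L\le(1-\varepsilon)L\lambda$ for large $L$. Note that $N=O(L\lambda)$ and $L<n$.

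Represent each ordinary travel time as a fixed function of a uniform symbol from a finite alphabet $\Sigma$. A route's data then form a matrix $V\in\Sigma^{L\times N}$, with a row for each link and a column for each sample. For a nonempty set $S$ of rows, write $V_S$ for the submatrix and $s=|S|$.

**Lemma EC.1** *For all large $L$ and every $A$ with $\nu_L^N(A)\ge\eta$, there is a random matrix $V$ whose sample vector always lies in $A$ and for which*

$$
\mathbb P[V_S=v]\le\big(n^{1-\varepsilon/5}|\Sigma|^{-N}\big)^s\qquad\text{for all }S\text{ and }v.
$$

*Proof:* Here $\mathbb E$ and all norms refer to a uniform column $b\in\Sigma^L$. Implied constants may depend on $C,a,\varepsilon,\Sigma$, but not on $S$ or $A$.

Let $f(b)$ be $d\nu_L/dP_L$ evaluated at the standardized duration given by $b$. Then $f$ is symmetric, $0\le f\le C$, $\mathbb E f=1$, and $\mathbb E[f\ln f]=H_L$. Let $\mathbb M$ be the distribution of a matrix with independent columns of density $f$. Its sample vector has distribution $\nu_L^N$.

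Put $f_S=\mathbb E[f\mid b_S]$. Under $\mathbb M$, the density of $V_S$ relative to the uniform distribution is $F_S=\prod_\omega f_S(V_{S,\omega})$.

*Step 1: Estimate the marginals.* Under the density $f$, the coordinates are exchangeable, so the conditional entropy of $b_i$ given $b_1,\dots,b_{i-1}$ is nonincreasing in $i$. This gives Han's inequality,

$$
\mathbb E[f_S\ln f_S]\le(s/L)H_L.\tag{EC.1}
$$

Write $f_{\{i\}}=1+g(b_i)$ and $\Pi_S=\prod_{i\in S}(1+g(b_i))$. Consider the orthogonal (Hoeffding) decomposition of $f$, whose squared norm is at most $C$. Its first level gives $L\,\mathbb Eg^2\le C$. Since $\Sigma$ is fixed, $\max|g|=O(L^{-1/2})$.

By symmetry, conditioning on $b_S$ retains a fraction $\binom sk/\binom Lk\le(s/L)^k$ of the squared norm at level $k$. Hence

$$
\Big\|f_S-1-\sum_{i\in S}g(b_i)\Big\|_2^2\le C(s/L)^2.
$$

The same expression with $\Pi_S$ in place of $f_S$ equals $(1+\mathbb Eg^2)^s-1-s\,\mathbb Eg^2=O((s/L)^2)$. Therefore

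$$
\|f_S-\Pi_S\|_2=O(s/L).\tag{EC.2}
$$

Also, $\mathbb Eg=0$ gives $\mathbb E(1+g)^k=1+O(1/L)$ for each fixed real $k$. Thus every fixed positive or negative moment of $\Pi_S$ is $O(1)$.

*Step 2: Control all sets of rows.* Put $\ell_i=\ln F_{\{i\}}=\sum_\omega\ln(1+g(V_{i\omega}))$. For a small constant $\delta>0$, define the events

$$
B_S=\begin{cases}
\{\ln F_S-\sum_{i\in S}\ell_i>\varepsilon s\lambda/4\}&\text{if }s\le\delta L,\\
\{\ln F_S>(1-\varepsilon/4)s\lambda\}&\text{if }s>\delta L.
\end{cases}
$$

We claim that

$$
\sum_S2^s\,\mathbb M[B_S]\to0.\tag{EC.3}
$$

For small sets, let $r=f_S/\Pi_S$ and $t=12/\varepsilon$. Taylor's theorem gives

$$
r^{t+1}\le1+(t+1)(r-1)+\tfrac12t(t+1)(r-1)^2(1+r)^{t-1}.
$$

Multiply by $\Pi_S$ and take expectations. The linear term vanishes. By Hölder's inequality, the last term is at most a constant times

$$
\|f_S-\Pi_S\|_2^{3/2}\,\Big\||f_S-\Pi_S|^{1/2}\,\Pi_S^{-1}(1+C/\Pi_S)^{t-1}\Big\|_4 .
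$$

The second factor is $O(1)$ by the moment bounds. Thus (EC.2) yields $\mathbb E[f_Sr^t]\le1+O((s/L)^{3/2})$. By Markov's inequality and independence of the columns,

$$
\mathbb M[B_S]\le\exp\big(O(s\lambda\sqrt{s/L})-3s\lambda\big)\le n^{-2s}
$$

once $\delta$ is small enough. Small sets contribute at most $(1+2/n^2)^L-1\to0$ to (EC.3).

For large sets, boundedness of $f_S$ gives $\mathbb Ef_S^{1+u}\le1+u\,\mathbb E[f_S\ln f_S]+O(u^2)$ for $0<u\le1$. By (EC.1) and Markov's inequality,

$$
\mathbb M[B_S]\le\exp\big(-\tfrac34u\varepsilon\delta L\lambda+O(u^2L\lambda)\big).
$$

For a small fixed $u$, this is $e^{-\Omega(L\lambda)}$. Since $\sum_S2^s\le3^L$ and $\lambda\to\infty$, claim (EC.3) follows.

*Step 3: Control groups of rows.* Partition the rows into groups of sizes between $R$ and $2R$, for a constant $R$. Call a group $G$ *balanced* if the average of $\ell_i$ over $G$ is at most $(1-3\varepsilon/4)\lambda$.

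Under $\mathbb M$, the sum $\sum_{i\in G}\ell_i$ has mean at most $(1-\varepsilon)|G|\lambda$ by (EC.1). It consists of $N$ independent terms, each at most 1 in absolute value for large $L$. Each term has second moment at most

$$
C\,\mathbb E\Big[\Big(\sum_{i\in G}\ln(1+g(b_i))\Big)^2\Big]=O\big(|G|/L+|G|^2/L^2\big)=O(|G|/L).
$$

By Bernstein's inequality, $G$ is unbalanced with probability at most $e^{-c_1|G|\lambda}$, where $c_1>0$ does not depend on $R$. Choose $R\ge2/c_1$. Then all groups are balanced w.h.p.

*Step 4: Repair individual rows.* Call row $i$ *typical* if $\ell_i\le(1-\varepsilon/2)\lambda$. Condition on the multiset of symbols in each column of each group. This information determines the sample vector and which groups are balanced. Since $f$ is symmetric, the arrangements of these multisets are independent and uniform.

Conditionally, $\ell_i$ is a sum of $N$ independent terms of size $O(L^{-1/2})$, and its mean is the average over its group. By Hoeffding's inequality, a row of a balanced group is atypical with probability $n^{-\Omega(1)}$. For large $L$, all rows of such a group are therefore typical with conditional probability at least $1/2$.

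Define $\mathbb M'$ by drawing the multisets as under $\mathbb M$ and then arranging the groups independently. In each balanced group, condition the arrangement on all its rows being typical. The sample vector still has distribution $\nu_L^N$.

Given the multisets, each group's conditional probabilities increase by a factor of at most 2. A set $S$ meets at most $s$ groups. Hence

$$
\mathbb M'[E]\le2^s\,\mathbb M[E]\qquad\text{for every event }E\text{ determined by }V_S.\tag{EC.4}
$$

*Step 5: Condition on success.* Let $E^*$ be the event that the sample vector lies in $A$, all groups are balanced, and no $B_S$ occurs. Step 3, (EC.3), and (EC.4) give $\mathbb M'[E^*]\ge\eta-o(1)\ge\eta/2$.

On $E^*$, all rows are typical, so $F_S\le n^{(1-\varepsilon/4)s}$ for every $S$. Thus any value $v$ that $V_S$ can take on $E^*$ satisfies

$$
\mathbb M'[V_S=v\mid E^*]\le(2/\eta)\,2^s\,n^{(1-\varepsilon/4)s}|\Sigma|^{-Ns}.
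$$

For large $n$, this is at most the stated bound. □

### EC.1.2. Proof of Theorem 1

We use the following result of Frankston et al. (2021), which also follows from Theorem 1.1 of Park and Pham (2024).

**Spread theorem** *There is an absolute constant $K_0$ with the following property. Let $\mathcal W$ be a family of nonempty subsets of a finite set, each of size at most $n$, where $n\ge2$. Suppose a random member $W$ of $\mathcal W$ satisfies $\mathbb P[T\subseteq W]\le q^{|T|}$ for every set $T$. If elements are retained independently with a common probability of at least $K_0q\ln n$, then the retained set contains a member of $\mathcal W$ with probability at least $1/2$.*

*Part (i).* The ground set consists of pairs (ordinary link, row in $\Sigma^N$). Take a partition into $m$ ordinary routes, and assign a row to each used link so that the $k$th sample vector lies in $A_k$. Call the resulting set of $mL$ pairs a *witness*.

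Generate a random witness by cutting a uniform permutation of the sites into $m$ routes and drawing their matrices independently from Lemma EC.1. Any $s$ given links all occur with probability zero unless they form disjoint paths. In that case the probability is at most $(n-s)!/n!\le(e/n)^s$. The spread condition therefore holds with

$$
q=e\,n^{-\varepsilon/5}\pi,\qquad\text{where }\pi=|\Sigma|^{-N}.
$$

Let $j=\lfloor n^{\varepsilon/5}/(eK_0\ln n)\rfloor$, which tends to infinity. The union of $j$ independent random sets of density $\pi/j$ has density at most $\pi$. Hence retaining pairs independently with probability $\pi$ produces a witness with probability at least $1-2^{-j}$.

In the actual data, each link has exactly one uniform row. We pass to that model one link at a time, as in McDiarmid (1980). Fix the pairs present on all other links, and suppose they contain no witness. A witness uses the current link at most once. So one appears exactly when this link receives a row from a certain set $B$. Independent retention achieves this with probability $1-(1-\pi)^{|B|}$. A single uniform row achieves it with probability $\pi|B|$, which is no smaller. Thus the bound $1-2^{-j}$ also holds for the actual data.

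*Part (ii).* Choose $H$ with $1/a<H<\liminf H_L$, and let

$$
A=\Big\{\boldsymbol y\;\Big|\;\sum_\omega\ln\frac{d\nu_L}{dP_L}(y_\omega)\ge NH\Big\}.
$$

Under $\nu_L$, the summands have mean $H_L$ and bounded variance, because $x\ln^2x$ is bounded on $(0,C]$. Thus $\nu_L^N(A)\to1$. On the other hand, $P_L^N(A)\le e^{-NH}$. There are at most $n^{L+1}=e^{N(1/a+o(1))}$ ordinary routes, so a union bound finishes the proof. □

### EC.1.3. Proof of Theorem 2

We first record a concentration fact. By Hoeffding's lemma, $Q_L$ is sub-Gaussian uniformly in $L$. Let $\chi$ be a fixed continuous function of at most quadratic growth. Its mean under $Q_L$ tends to $\mathbb E\chi(\sigma Z)$. By Bernstein's inequality for subexponential variables, its sample mean deviates by any fixed amount with probability $e^{-\Omega(N)}$. Since $N/\ln n\to\infty$,

$$
\max_{\text{reliable routes}}\Big|\frac1N\sum_\omega \chi(y_\omega)-\mathbb E\chi(\sigma Z)\Big|\to0\quad\text{in probability}.\tag{EC.5}
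$$

Put $\hat h_{\boldsymbol y}(\beta)=N^{-1}\sum_\omega(y_\omega-\beta)^+$ and $u(\beta)=(1-\gamma)(\tau-\beta)-\vartheta$. The *level* of a route is the largest $\beta$ with $\hat h_{\boldsymbol y}(\beta)\le u(\beta)$, or $-\infty$ if there is none. It is at most $\tau$. By (1), the route's index equals $\sqrt{L/2}\,(\tau-\text{level})$. The model therefore maximizes the sum of levels.

*Step 1: Locate the reliable levels.* For small $\delta>0$, the function $h-u$ is negative at $\beta^*-\delta$ and positive at $\beta^*+\delta$. By (EC.5), w.h.p. the same holds for $\hat h_{\boldsymbol y}-u$ on every reliable route. By convexity, all reliable levels then lie within $\delta$ of $\beta^*$.

*Step 2: Study the rate function.* Define

$$
\Gamma(\beta,t)=-t\,u(\beta)-\ln\mathbb E[e^{-t(Z-\beta)^+}],\qquad J(\beta)=\sup_{t\ge0}\Gamma(\beta,t).
$$

Then $J(\beta^*)=K(\beta^*)$, and $J=\infty$ where $u<0$. Where $u>0$, the supremum can be restricted to $t\le-\ln\Phi(\beta)/u(\beta)$. It is therefore attained and depends continuously on $\beta$ and on the value of $u$.

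Differentiation gives

$$
\frac{\partial\Gamma}{\partial\beta}=t(1-\gamma)-t\,\frac{\mathbb E[e^{-t(Z-\beta)};Z>\beta]}{\mathbb E[e^{-t(Z-\beta)^+}]}\ge t(\Phi(\beta)-\gamma).\tag{EC.6}
$$

Thus $J$ is nondecreasing on $(\Phi^{-1}(\gamma),\infty)$. This interval contains $\beta^*$, because $\gamma\le1/2$ implies $\sigma\Phi^{-1}(\gamma)\ge\Phi^{-1}(\gamma)$.

On this interval, $0<J(\beta)<\infty$ also implies $J(\beta')>J(\beta)$ for all $\beta'>\beta$. Indeed, nearly optimal values of $t$ are then bounded away from zero, and (EC.6) applies.

*Step 3: If $\beta_0>\Phi^{-1}(\gamma)$ and $aJ(\beta_0)>1$, then w.h.p. all ordinary levels are below $\beta_0$.* Choose $t$ and $\delta>0$ with $a(\Gamma(\beta_0,t)-t\delta)>1$. Place a grid of spacing $\delta$ on $[\beta_0,\tau]$, starting at $\beta_0$.

The function $\hat h_{\boldsymbol y}$ is 1-Lipschitz and $u$ is decreasing. So a level of at least $\beta_0$ implies $\hat h_{\boldsymbol y}(\beta)\le u(\beta)+\delta$ at some grid point $\beta$. By Chernoff's bound, the central limit theorem, and (EC.6), each such event has probability at most

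$$
\exp\big(-N(\Gamma(\beta_0,t)-t\delta-o(1))\big).
$$

A union bound over the grid and the at most $n^{L+1}$ routes proves the claim.

*Step 4: If $u(\beta)>0$ and $aJ(\beta)<1$, then w.h.p. some plan has all levels at least $\beta$.* Replace $u(\beta)$ by a slightly smaller $u'>0$, so that the resulting supremum $J'$ still satisfies $aJ'<1$. Let $t$ attain it. Let $\nu$ have density proportional to $e^{-t(y-\beta)^+}\phi(y)$.

The optimality condition for $t$ gives $\mathbb E_\nu[(y-\beta)^+]\le u'$, with equality if $t>0$. It follows that $\mathrm{KL}(\nu\|\phi)=J'$.

Obtain $\nu_L$ by tilting $P_L$ in the same way. Its likelihood ratio is bounded, and its divergence tends to $J'$. Under $\nu_L$, the variable $(y-\beta)^+$ has bounded variance and mean at most $u'+o(1)$. Hence the set $A=\{\boldsymbol y\mid\hat h_{\boldsymbol y}(\beta)\le u(\beta)\}$ has $\nu_L^N(A)\to1$. Apply Theorem 1(i) with all $A_k=A$.

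*Step 5: Compare plans.* Suppose $aK(\beta^*)>1$. By continuity, Step 3 applies to $\beta_0=\beta^*-2\delta$ for some small $\delta$. With Step 1, every reliable route then has a higher level than every ordinary route. This proves (i).

Suppose $aK(\beta^*)<1$, and put $\bar\beta=\sup\{\beta\ge\beta^*\mid aJ(\beta)<1\}$. By Step 2, we have $\beta^*<\bar\beta<\infty$ and $u(\bar\beta)\ge0$. Moreover, $aJ<1$ on $[\beta^*,\bar\beta)$ and $aJ>1$ on $(\bar\beta,\infty)$.

Fix a small $\delta>0$. By Step 4, the optimal average level is w.h.p. at least $\bar\beta-\delta$. By Steps 1 and 3, w.h.p. every plan has average level at most $\bar\beta+\delta-\kappa(\bar\beta-\beta^*)$, where $\kappa$ is its fraction of reliable routes. Every optimal plan therefore has $\kappa\le2\delta/(\bar\beta-\beta^*)$. Since $\delta$ is arbitrary, (ii) follows. □

### EC.1.4. Proof of Theorem 3

*Step 1: Construct a distribution stochastically smaller than $Q_L$.* The centered total time of $k$ ordinary links has mass function $p_k(j)=4^{-k}\binom{2k}{k+j}$. For $k\le L$, the ratio $p_k(j)/p_L(j)$ is even and nonincreasing in $|j|$, because

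$$
\frac{k-j}{k+j+1}\le\frac{L-j}{L+j+1}\qquad(0\le j\le k).
$$

Before scaling, $Q_L$ is a binomial mixture of the $p_k$. So $w_L=dQ_L/dP_L$ is also even and nonincreasing in $|y|$. By the local central limit theorem, $w_L-w\to0$ uniformly over support points in any bounded set. In particular, $\max w_L=w_L(0)$ is bounded.

The ratio $R_L(y)=Q_L((-\infty,y])/P_L((-\infty,y])$ is a running average of $w_L$. It is thus nondecreasing over the nonpositive support points and has a maximizer $c_L\ge0$. On $[0,\infty)$, it converges uniformly to $\Phi(y/\sigma)/\Phi(y)$. The derivative of this limit has the sign of $w(y)\Phi(y)-\Phi(y/\sigma)$, so the limit increases up to $c$ and decreases afterward. Hence $c_L\to c$ and $R_L(c_L)\to w(c)$.

Let $\nu_L^\circ$ have likelihood ratio $R_L(c_L)$ for $y\le c_L$, and $w_L(y)$ for $y>c_L$, with respect to $P_L$. By maximality of $c_L$, its distribution function $G_L$ is everywhere at least that of $Q_L$. Its likelihood ratio is bounded, and the limits above give

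$$
\mathrm{KL}(\nu_L^\circ\|P_L)\to\Phi(c/\sigma)\ln w(c)+\int_c^\infty w(y)\ln w(y)\,\phi(y)\,dy=D.
$$

*Step 2: Obtain dominance of samples.* Assume $aD<1$, and fix $\zeta>0$. Let $U_{(k)}$ and $U'_{(k)}$ be the increasing order statistics of two independent uniform samples of size $N$.

There is a constant $\Lambda\ge2$, independent of $N$, such that $U_{(k)}\le\Lambda U'_{(k)}$ for all $k$ with probability at least $1-\zeta$. To see this, write $U_{(k)}=T_k/T_{N+1}$ and $U'_{(k)}=T'_k/T'_{N+1}$, using partial sums of independent exponential variables. Every ratio $U_{(k)}/U'_{(k)}$ is at most $\sup_j(T_j/T'_j)\cdot\sup_j(T'_j/T_j)$. This quantity is almost surely finite by the strong law of large numbers.

For small $\delta>0$, put $\psi(u)=\max\{u/\Lambda,u-\delta\}$. Let $\nu_L$ be the distribution of $G_L^{-1}(\psi(U))$, where $U$ is uniform. The density of $\psi(U)$ is at most $\Lambda$ and equals 1 on $[\delta,1-\delta]$. Thus $\nu_L\le\Lambda\nu_L^\circ$, and the two distributions are within $2\delta$ in total variation. Since $x\ln x$ is uniformly continuous on bounded intervals, we can fix $\delta$ so small that $a\limsup\mathrm{KL}(\nu_L\|P_L)<1$.

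Say that $\boldsymbol y$ *beats* $\boldsymbol y'$ if

$$
y_{(k)}\le y'_{(k)}\ \text{ for all }k,\qquad\text{and}\qquad y'_{(N)}>\max\{y_{(N)},\tau\}.
$$

Generate independent $\boldsymbol y\sim\nu_L^N$ and $\boldsymbol y'\sim Q_L^N$ from the two uniform samples by their quantile functions. By the Glivenko–Cantelli theorem, w.h.p. $U_{(k)}-\delta\le U'_{(k)}$ for all $k$. So $\psi(U_{(k)})\le U'_{(k)}$ for all $k$ with probability at least $1-\zeta-o(1)$. By Step 1, this gives the first condition.

The second condition holds w.h.p. Indeed, $y_{(N)}$ is at most the $\psi(1)$-quantile of $Q_L$, which is bounded, while $y'_{(N)}\to\infty$ in probability. Therefore $\boldsymbol y$ beats $\boldsymbol y'$ with probability at least $1-2\zeta$ for large $L$.

*Step 3: Prove part (i).* Let $A(\boldsymbol y')$ be the set of vectors that beat $\boldsymbol y'$. By Markov's inequality, a reliable route has $\nu_L^N(A(\boldsymbol y'))<1/2$ with probability at most $4\zeta$. A second application shows that, with probability at least $1-8\zeta$, at least $\lceil m/2\rceil$ reliable routes have $\nu_L^N(A(\boldsymbol y'))\ge1/2$.

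Condition on the reliable data, and select $\lceil m/2\rceil$ such routes. The ordinary data are independent of this selection. The selected routes cover at least $n/2$ sites, so (2) holds on those sites with the same $a$. By Theorem 1(i), w.h.p. these sites can be repartitioned into ordinary routes that beat the selected routes one for one. Since $\zeta$ is arbitrary, such a plan exists w.h.p.

If $\boldsymbol y$ beats $\boldsymbol y'$, every monotone criterion scores $\boldsymbol y$ no higher than $\boldsymbol y'$. Moreover, $\hat h_{\boldsymbol y}(\beta)<\hat h_{\boldsymbol y'}(\beta)$ for all $\beta\le\tau$. By continuity, $\boldsymbol y$ has a strictly higher level whenever $\boldsymbol y'$ has a finite level. This holds for every radius, norm, and $\gamma<1$, which proves (i).

*Step 4: Prove part (ii).* Put $\chi(y)=\ln w(\max\{y,c\})$. Minimizing the stated score is equivalent to maximizing the sum, over routes, of the sample mean of $\chi$. Choose $D'\in(1/a,D)$. By (EC.5), w.h.p. this sample mean exceeds $D'$ on every reliable route.

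The function $e^\chi$ is bounded and continuous, and $\mathbb E[e^{\chi(Z)}]=1$. By Chernoff's bound, the sample mean on a given ordinary route reaches $D'$ with probability at most $e^{-N(D'-o(1))}$. A union bound over the at most $n^{L+1}$ ordinary routes shows that w.h.p. none does. The reliable plan is then the unique optimum. □
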